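# Valid probabilities of discrepancy between minima of validation errors and true risks: a law of three degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the complexity of a model is chosen by minimizing a validation error, the minimum of the true risk may lie elsewhere. We show how to bound this discrepancy from the data, at a cost that does not grow with the number of candidate models. For a Gaussian validation curve with independent increments and any mean, the squared standardized gap between the true and the indicated minimum is stochastically smaller than $\chi^2_3$. This holds conditionally on the indicated point, and it is sharp. An inequality with the same exponent holds for every Gaussian curve. For nested least squares we carry the bound over to $n$-fold cross-validation. We obtain a neighbourhood of its minimum that contains, with prescribed probability, the true-risk minimum of the models refitted on the whole sample. The neighbourhood is valid for every regression function. For each function with decreasing coefficients, it is as narrow, up to a constant, as any valid set of high confidence.

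**Keywords:** regression estimation, complexity selection, cross-validation, confidence sets, standard error rule, Bessel process.

## 1. Introduction and notation

Complexity is usually selected by going through a *structure* of nested sets of functions (Vapnik, 1998) and taking the position with the smallest estimated error. Klęsk (2010) asked with what probability the minimum of the unknown true risks falls within a given distance of that position. His formulas treat the true risks at different positions as independent normal variables, with variances derived from capacity bounds. Errors at neighbouring positions are strongly dependent, however, and the formulas do not carry a guaranteed error rate.

In practice one retains the positions whose error lies within some number of standard errors of the minimum (Breiman *et al.*, 1984). This appears to ignore multiplicity, because the minimum was selected among many candidates. Rigorous methods handle multiplicity in one of two ways.

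The first is to control all comparisons simultaneously (Gupta, 1965; Hansen *et al.*, 2011; Lei, 2020; Kissel and Lei, 2022). The work closest to ours, by Rohde and Dümbgen (2013), is of this kind. They construct multiscale confidence sets for the minimum of the drift of a Brownian motion, and for the nested model of least *expected* risk. Their critical values and widths contain logarithmic factors. Some growth is unavoidable for simultaneous methods: for a flat risk curve on $K$ equally spaced positions, the largest standardized difference from a fixed position has order $\sqrt{\ln\ln K}$.

The second way is to select a competitor on one part of the data and test against it on another (Zhang *et al.*, 2024; Kim and Ramdas, 2025; Takatsu and Kuchibhotla, 2025). The critical value is then free of $K$, but the comparison is no longer with the minimum that the user sees.

None of these results asserts coverage of the object in Klęsk's question, the minimizer of the true risks of the models *refitted on the whole sample*. That minimizer is random and depends on the same data as the validation curve. Cross-validation is known to follow such quantities poorly (Härdle *et al.*, 1988; Bates *et al.*, 2024).

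We prove four results, which to our knowledge are new.

- For nested least squares, comparing a position with the winner alone is valid, and the whole search costs two extra degrees of freedom (Theorem 1). A margin of 2.80 standard errors gives 95% confidence for any number of models and any risk curve.
- For arbitrary predictors, one pays only for the positions lying between the candidate and the winner. No union bound over the location of the winner is needed (Theorem 2).
- The rule of Theorem 1 extends to cross-validation. With a larger constant it gives a valid neighbourhood for the refitted true-risk minimum (Theorem 3).
- The width of this neighbourhood has optimal order at every regression function with decreasing coefficients, with no logarithmic loss (Theorem 4).

### 1.1. Notation related to minima

Positions in the structure are $k=1,\dots,K$. The observed curve is $C_1,\dots,C_K$, and $\hat k$ is its minimum point. Only differences $C_k-C_l$ matter, so terms common to all positions are dropped. We write $m_k=EC_k$, fix any minimum point $\bar k$ of $m_k$, and put
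$$\mu_k=m_k-m_{\bar k}\ge0,\qquad D_k=C_{\bar k}-C_k .$$
The minimum point of the true risks of the refitted models is $k^\circ$.

### 1.2. Other notation

$\Phi$ is the standard normal distribution function, and
$$\psi(z)=P(\chi_3^2>z^2),\qquad p(z)=\min\{\psi(z),\,2e^{-z^2/2}\}.$$
Brownian motions are standard, and two-sided when their argument can be negative.

## 2. Known results used in the proofs

**Fact 1** (association; Karlin and Rinott, 1980). Let a density $f$ on $\mathbb R^r$ satisfy $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Let $h\ge0$ be coordinatewise nondecreasing, with $0<\int hf<\infty$. Then every increasing event is at least as probable under the density $hf/\int hf$ as under $f$.

**Fact 2** (Imhof, 1984). Let $0=t_0<t_1<\dots<t_r$ and $\delta_i=t_i-t_{i-1}$. The values at $t_1,\dots,t_r$ of a Brownian meander of length $t_r$ have a density on $(0,\infty)^r$ proportional to
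$$x_1e^{-x_1^2/(2\delta_1)}\prod_{i=2}^r e^{-(x_i-x_{i-1})^2/(2\delta_i)}\big(1-e^{-2x_{i-1}x_i/\delta_i}\big).\tag{1}$$
Under this law, $P(x_r>z\sqrt{t_r})=e^{-z^2/2}$. Multiplying (1) by $x_r$ gives, up to a constant, the density for the three-dimensional Bessel process started at zero. Under that law, $x_i^2/t_i\sim\chi^2_3$ for each $i$.

**Fact 3** (isoperimetry; Borell, 1975; Caffarelli, 2000). Let $\nu$ be a standard Gaussian measure, possibly conditioned on a closed convex set of positive measure. If $H$ is $\rho$-Lipschitz and $z\ge0$, then
$$\nu(H\le x)\ge\Phi(a)\quad\Longrightarrow\quad\nu(H\le x+z\rho)\ge\Phi(a+z).$$
Without conditioning, also $P(H>EH+z\rho)\le e^{-z^2/2}$ (Boucheron *et al.*, 2013).

**Fact 4** (Komlós *et al.*, 1976). Consider a random walk with i.i.d. centred steps of unit variance, whose moment generating function is finite near zero. It can be coupled with a Brownian motion so that their difference at time $t$ is almost surely $O(\ln t)$.

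## 3. Scenario I: One testing set and true risks

Suppose that $K$ functions have been trained, and regard them as fixed. They are tested on $I''$ outputs $y=f+\varepsilon$ at fixed inputs, where $f\in\mathbb R^{I''}$ is arbitrary and $\varepsilon\sim N(0,\sigma^2\mathrm{Id})$. Let $f_k$ be the vectors of predictions and $C_k=\|y-f_k\|^2/I''$. Then $m_k$ is the true risk of the $k$-th function at those inputs, and
$$C_k-C_l=m_k-m_l-\frac{2}{I''}\langle\varepsilon,f_k-f_l\rangle.\tag{2}$$
The standard error of this difference is $s_{kl}=2\sigma\|f_k-f_l\|/I''$.

Successive differences of least squares fits on nested linear spaces are orthogonal on the training inputs. If the training and testing Gram matrices are proportional, they are orthogonal on the testing inputs too. The curve then has independent increments. We ask:

1. *By how many standard errors can the error at the true minimum exceed the smallest observed error?*
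2. *How strong is the evidence that the true minimum lies within $\Delta$ positions of $\hat k$?*

**Definition 1.** The *standardized gap* of position $k$ is $Z_k=(C_k-C_{\hat k})/s_{k\hat k}$, where $s_{kl}$ is the standard deviation of $C_k-C_l$. We set $Z_{\hat k}=0$.

**Theorem 1.** *Let the increments $C_{k+1}-C_k$ be independent normal variables with arbitrary means and positive variances. For every $z>0$ and every position $l$,*
$$P(Z_{\bar k}>z\mid\hat k=l)\le\psi(z).\tag{3}$$
*Unconditionally,*
$$P(Z_{\bar k}>z)\le p(z).\tag{4}$$
*Over all such curves, the supremum of the left side of (3) equals $\psi(z)$. The supremum of the left side of (4) is at least $e^{-z^2/2}$.*

A Brownian path with zero or constant drift is known to look like a meander or a Bessel process when viewed from its minimum (Williams, 1974; Denisov, 1984). The theorem says that, at the true minimum, no drift can make the gap larger than that.

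*Proof.* There is nothing to prove if $l=\bar k$, and by symmetry we may assume $l<\bar k$. The event $\hat k=l$ imposes one condition on the increments to the left of $l$ and another on those to the right. These are independent, and only the second affects $C_{\bar k}-C_l$.

Put $r=K-l$ and
$$x_i=C_{l+i}-C_l-\mu_{l+i},\qquad i=1,\dots,r.$$
This is a centred Gaussian random walk started at $-\mu_l$, with step variances $\delta_i>0$. Its coordinate $x_{\bar k-l}$ equals $C_{\bar k}-C_l$. Given $\hat k=l$, its density $q$ is proportional to
$$e^{-(x_1+\mu_l)^2/(2\delta_1)}\prod_{i=2}^re^{-(x_i-x_{i-1})^2/(2\delta_i)}\prod_{i=1}^r\mathbf 1\{x_i>-\mu_{l+i}\}.$$
The only factors involving two coordinates are $e^{x_{i-1}x_i/\delta_i}$, so $q$ satisfies the condition of Fact 1.

Define
$$h(x)=x_1e^{\mu_lx_1/\delta_1}\prod_{i=2}^r\big(1-e^{-2x_{i-1}x_i/\delta_i}\big)$$
on $(0,\infty)^r$, and $h=0$ elsewhere. Since $\mu_l\ge0$, both $h$ and $x_rh$ are nondecreasing. Since every $\mu_{l+i}\ge0$, the indicators in $q$ equal one wherever $h>0$. Hence $hq$ is proportional to (1), and $x_rhq$ is proportional to the Bessel density. Fact 1, applied with $x_rh$ to the event $\{x_{\bar k-l}>zs_{\bar kl}\}$, gives (3).

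If $\bar k=K$, we can apply Fact 1 with $h$ instead, and obtain the bound $e^{-z^2/2}$. The same holds if $\bar k=1$. In general, $\hat k$ is the minimum point of one of the substructures $\{1,\dots,\bar k\}$ and $\{\bar k,\dots,K\}$, and each of them has $\bar k$ at an end. Adding the two bounds gives $2e^{-z^2/2}$. Together with (3), this proves (4).

For sharpness, take a constant mean and unit variances. A walk conditioned to stay positive converges after scaling to the meander (Bolthausen, 1976). Let $l=1$, $K\to\infty$ and $\bar k/K\to u\in(0,1)$. By (1), the limiting conditional density of $Z_{\bar k}$ is proportional to
$$xe^{-x^2/2}\Big(2\Phi\big(x\sqrt{u/(1-u)}\big)-1\Big).$$
As $u\to0$, the normalized density tends to that of $\chi_3$.

Finally, take $\bar k=K\to\infty$. Then $K-\hat k\to\infty$ in probability, so $Z_{\bar k}$ tends in law to the endpoint of the meander. Its tail is $e^{-z^2/2}$. ∎

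The second question now has an answer that can be read off the curve.

**Corollary 1.** *Let $\pi(\Delta)=\psi\big(\min\{Z_k:|k-\hat k|>\Delta\}\big)$, with $\pi(\Delta)=0$ if the set is empty. Under the assumptions of Theorem 1, for every $\alpha\in(0,1)$,*
$$P\big(\text{for some }\Delta,\ \ \pi(\Delta)\le\alpha\ \text{ and }\ |\bar k-\hat k|>\Delta\ \big|\ \hat k\big)\le\alpha.$$

*Proof.* The event implies $\psi(Z_{\bar k})\le\alpha$, so (3) applies. ∎

Thus $\pi(\Delta)$ is a valid $p$-value for a discrepancy larger than $\Delta$, even when $\Delta$ is chosen after seeing the data. Table 1 lists the thresholds.

**Table 1.** Number of standard errors for confidence $1-\alpha$, for any $K$.

| $\alpha$ | conditional on $\hat k$ (sharp) | unconditional, sufficient | unconditional, necessary |
|---|---|---|---|
| 0.10 | 2.50 | 2.45 | 2.15 |
| 0.05 | 2.80 | 2.72 | 2.45 |
| 0.01 | 3.37 | 3.26 | 3.03 |

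Three comments concern the assumptions.

1. If $\sigma^2$ is replaced by an independent estimate distributed as $\sigma^2\chi^2_N/N$, then (3) holds with $3F_{3,N}$ in place of $\chi^2_3$.
2. If the true minimum is not unique, the bounds apply to each minimizer separately. A neighbourhood of $\hat k$ contains all of them once it contains the two extreme ones, which at most doubles the error.
3. If the increments have a non-diagonal covariance $\Sigma$, let $\lambda_{\max}$ be the largest eigenvalue of their correlation matrix. Adding independent normal noise with covariance $\lambda_{\max}\operatorname{diag}\Sigma-\Sigma$ makes Theorem 1 applicable. This costs little when the increments are nearly orthogonal.

## 4. Scenario II: Arbitrary structures

For ridge regression, the lasso or neural networks, the differences (2) are still Gaussian with known covariance, but the increments may be strongly dependent. We ask:

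*Can the winner be treated as if its position had been fixed in advance?*

Let $G_k=C_k-m_k$, and let $[k,l]$ denote the positions between $k$ and $l$, inclusive. Put
$$g_{kl}=E\max_{j\in[k,l]}(G_k-G_j),\qquad\rho_{kl}=\max_{j\in[k,l]}s_{kj}.$$
Both depend only on the covariance. For a fixed $l$, Fact 3 bounds $\max_{j\in[\bar k,l]}D_j$ by $g_{\bar kl}+z\rho_{\bar kl}$, except with probability $e^{-z^2/2}$. Nearly the same is true for $l=\hat k$.

**Theorem 2.** *Let $(C_k)$ be any Gaussian vector. For $z>0$ and $\lambda>1$,*
$$P\Big(C_{\bar k}-C_{\hat k}>\lambda\,(g_{\bar k\hat k}+z\rho_{\bar k\hat k})\Big)\le2N(1+z^2)e^{-z^2/2},$$
*where $N=\lceil1+\ln\kappa/\ln\lambda\rceil$ and $\kappa=1+\sqrt{2\pi}\,z$.*

The proof charges each level of $M=\max_jD_j$ in proportion to the probability that $M$ lies near that level. The sum over levels then stays bounded however many there are.

*Proof.* Let $F$ be the distribution function of $M$, and let $\epsilon=2e^{-z^2/2}$. We may assume $\epsilon<1$, since otherwise the bound exceeds one. We treat the case $\hat k>\bar k$. The other side gives the factor 2.

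For $x>0$, let $l$ be the largest position $l\ge\bar k$ with $g_{\bar kl}+z\rho_{\bar kl}<x$. Write $g,\rho$ for these two quantities, and set
$$M_x=\max_{j\in[\bar k,l]}D_j,\qquad E_x=\{M_x>x,\ M\le\lambda x\}.$$
On the event in the theorem, choose $x\in\lambda^{\mathbb Z}$ with $x<M\le\lambda x$. Then $\hat k\le l$, so $E_x$ occurs. It therefore suffices to bound $\sum_{x\in\lambda^{\mathbb Z}}P(E_x)$.

Fix $x$ with $P(E_x)>0$, and let $x'=x-z\rho$. The maximum defining $g$ includes a zero term, so $x'>g\ge\rho/\sqrt{2\pi}$. Hence $x'\ge x/\kappa$.

Represent $G$ as a linear image of a standard Gaussian vector. Then $M_x$ is $\rho$-Lipschitz, $EM_x\le g$, and the set $\{M\le\lambda x\}$ is convex. Let $\nu$ be the Gaussian measure conditioned on this set. We claim that
$$P(E_x)\le\epsilon\,\nu(M_x>x').\tag{5}$$
If $\nu(M_x>x')>1/2$, this follows from $P(M_x>x)\le e^{-z^2/2}$. Otherwise $\nu(M_x>x')=\Phi(-a)$ with $a\ge0$. Fact 3 and the log-concavity of $\Phi$ then give
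$$P(E_x)\le\nu(M_x>x)\le\Phi(-a-z)\le2\Phi(-z)\Phi(-a),$$
which proves (5).

Now $\nu(M_x>x')\le1-F(x/\kappa)/F(\lambda x)$, and also $E_x\subset\{x/\kappa<M\le\lambda x\}$. Therefore
$$P(E_x)\le\big(F(\lambda x)-F(x/\kappa)\big)\min\Big\{1,\frac{\epsilon}{F(\lambda x)}\Big\}\le\int_{F(x/\kappa)}^{F(\lambda x)}\min\Big\{1,\frac\epsilon u\Big\}\,du.$$
For $x=\lambda^i$ with $i$ in one residue class modulo $N$, the intervals $(x/\kappa,\lambda x]$ are disjoint. The sum over all $x$ is thus at most
$$N\int_0^1\min\{1,\epsilon/u\}\,du=N\epsilon\ln(e/\epsilon)\le N(1+z^2)e^{-z^2/2}.\qquad∎$$

For convex structures, the threshold can be expressed through the training errors alone.

**Corollary 2.** *Let $f_k$ be least squares fits over nested closed convex sets, with mean squared training errors $R'_k$. Test them on new outputs at the same inputs. Then Theorem 2 holds with the threshold*
$$\lambda(z+0.8)\,\tau_{\bar k\hat k},\qquad\tau_{kl}=2\sigma\sqrt{|R'_k-R'_l|/I''}.$$

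*Proof.* For $k<l$, the fit $f_k$ lies in the convex set onto which $f_l$ is the projection. Hence $\|f_k-f_l\|^2/I''\le R'_k-R'_l$, that is, $s_{kl}\le\tau_{kl}$. Since $R'_k$ is monotone, $\rho_{kl}\le\tau_{kl}$. The Sudakov–Fernique inequality (Boucheron *et al.*, 2013), comparing $G$ with a Brownian motion, gives $g_{kl}\le\sqrt{2/\pi}\,\tau_{kl}$. ∎

## 5. Scenario III: Cross-validation and refitted models

We now use one sample for both fitting and selection. It consists of $I$ outputs with an arbitrary regression function and independent $N(0,\sigma^2)$ noise, where $\sigma$ is known. It is divided into $n\ge2$ folds with the same fixed inputs, and true risks are evaluated at those inputs. The structure consists of nested linear spaces of dimensions $d_1<\dots<d_K$.

Let $\omega_k$ be the least squares fit to the whole sample, and $\omega_{k,\ell}$ the fit without fold $\ell$. Write $R_{\rm emp}$ for the error on the whole sample and $R''_\ell$ for the error on fold $\ell$. We use cross-validation with the bias correction of Burman (1989):
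$$C_k=R_{\rm emp}(\omega_k)+\frac1n\sum_{\ell=1}^n\big(R''_\ell(\omega_{k,\ell})-R_{\rm emp}(\omega_{k,\ell})\big).\tag{6}$$
By $n=\infty$ we mean the criterion $R_{\rm emp}(\omega_k)+2\sigma^2d_k/I$ of Mallows (1973), for which the fixed inputs may be arbitrary.

Let $L_k$ be the true risk of $\omega_k$, so that $k^\circ$ minimizes $L_k$. From now on, both curves are measured in units of $\sigma^2/I$. Appendix A shows that
$$C_k=\sum_{j\le d_k}(2S_j-Y_j^2),\qquad L_k=\sum_{j\le d_k}(Y_j^2-2\theta_jY_j).\tag{7}$$
Here the $\theta_j$ are the scaled coefficients of the regression function. The variables $Y_j\sim N(\theta_j,1)$ and $S_j\sim\chi^2_{n-1}/(n-1)$ are all independent, and $S_j=1$ if $n=\infty$.

Both curves have mean $m_k=\sum_{j\le d_k}(1-\theta_j^2)$. Their $j$-th summands have covariance $-2$, so the observed curve fluctuates *against* the true one. We ask:

1. *Does the bound (4) remain valid for the minimum $\bar k$ of the expected risk?*
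2. *Which neighbourhood of $\hat k$ contains the random point $k^\circ$?*

**Definition 2.** Let $v=6+8/(n-1)\in[6,14]$. The *accepted set* and its *radius* are
$$A(z,c)=\Big\{k:\ C_k-C_{\hat k}\le z\sqrt{v\,|d_k-d_{\hat k}|}+c\Big\},\qquad\hat\Delta(z,c)=\max_{k\in A(z,c)}|d_k-d_{\hat k}|.$$

**Theorem 3.** *Let $z>0$.*

*(a) For every $\alpha>p(z)$ there is $c=c(z,\alpha)$ such that $P\big(\bar k\notin A(z,c)\big)\le\alpha$.*

*(b) There is $c=c(z)$ such that*
$$P\big(|d_{k^\circ}-d_{\hat k}|>\hat\Delta(z,c)\big)\le4e^{-z^2/30}.$$

*The constants do not depend on the regression function, the sample size, the number of folds, or the number and dimensions of the models.*

We first approximate each curve by a Brownian motion with drift. Put
$$u_k=d_k-d_{\bar k},\qquad t_k=|u_k|,\qquad D^\circ_k=L_{\bar k}-L_k.$$
The Poisson representation used below is the device of Rohde and Dümbgen (2013). For a related Brownian approximation in density estimation, see Maillard (2021).

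**Lemma 1.** *For all $\delta,\eta,b>0$ there are $c_1=c_1(\delta,\eta)$ and $c_2=c_2(\delta,\eta,b)$ with the following properties.*

*(i) $D^\circ$ can be coupled with a Brownian motion $B$ so that, with probability at least $1-\delta$,*
$$|D^\circ_k-\sqrt2B(u_k)+\mu_k|\le\eta\sqrt{t_k}+c_1\quad\text{for all }k.$$

*(ii) $D$ can be coupled with $\tilde D_k=\sqrt vB(u_k)-\mu_k$ so that, with probability at least $1-\delta$,*
$$|D_k-\tilde D_k|\le\eta\sqrt{t_k}+c_2\quad\text{whenever }\max\{D_k,\tilde D_k\}\ge-b\sqrt{t_k}.$$

*Proof.* The two sides of $\bar k$ are independent, so we treat each separately. We have $Y_j^2-2\theta_jY_j=(Y_j-\theta_j)^2-\theta_j^2$. Thus $D_k^\circ+\mu_k$ is, up to sign, a centred $\chi^2_1$ walk at time $t_k$, and (i) follows from Fact 4.

For (ii), let $\Gamma,\Gamma'$ be walks with $\chi^2_1$ steps. Let $\Pi$ be a compound Poisson process of rate $1/2$ with $\chi^2_2$ jumps, and take all three independent. A noncentral $\chi^2$ variable is a Poisson mixture of central ones, so $Y_j^2$ has the law of $\Gamma(1)+\Pi(\theta_j^2)$.

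Let $a_k$ be the sum of $\theta_j^2$ over the $t_k$ coordinates between $d_{\bar k}$ and $d_k$. Then $|a_k-t_k|=\mu_k$. Jointly in $k$, we may write
$$D_k=\pm\Big(\Gamma(t_k)+\Pi(a_k)-\frac{2\,\Gamma'((n-1)t_k)}{n-1}\Big),$$
with the sign of $u_k$. The last term is $2t_k$ if $n=\infty$.

By Fact 4 there are independent Brownian motions $B_1,B_2,B_3$ and a finite random variable $\Lambda$ such that, for all integers $t\ge0$ and all real $a\ge0$,
$$|\Gamma(t)-t-\sqrt2B_1(t)|+|\Gamma'(t)-t-\sqrt2B_3(t)|\le\Lambda\ln(2+t),$$
$$|\Pi(a)-a-2B_2(a)|\le\Lambda\ln(2+a),$$
$$|B_i(a)-B_i(t)|\le\Lambda\sqrt{1+|a-t|}\,\ln(2+a+t).$$
The third line follows from Gaussian tail bounds and the Borel–Cantelli lemma, applied to pairs of integers and to unit intervals. Together with the monotonicity of $\Pi$, it extends the second line to non-integer $a$. The law of $\Lambda$ depends on no parameter of the problem.

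Define $B$ on the side under consideration by
$$\sqrt vB(\pm t)=\pm\Big(\sqrt2B_1(t)+2B_2(t)-\frac{2\sqrt2\,B_3((n-1)t)}{n-1}\Big),$$
omitting the last term if $n=\infty$. The variance is $vt$, as required. Abbreviate $t=t_k$ and $\mu=\mu_k$. For an absolute constant $c_0$,
$$|D_k-\tilde D_k|\le c_0\Lambda\sqrt{1+\mu}\,\ln(2+t+\mu),\qquad|\tilde D_k+\mu|\le c_0\Lambda\sqrt{1+t}\,\ln(2+t).$$

Restrict to an event of probability at least $1-\delta$ on which $\Lambda$ is bounded, on both sides, by a constant depending on $\delta$. There, $\max\{D_k,\tilde D_k\}\ge-b\sqrt t$ forces $\mu\le c'(1+t)^{0.6}$. Hence $|D_k-\tilde D_k|\le c''(1+t)^{0.4}$, with $c',c''$ depending only on $\delta$ and $b$. This is at most $\eta\sqrt t+c_2$. ∎

A small perturbation of a curve can move its minimum far, so the lemma alone does not transfer (4). We use the fact that Theorem 1 allows every drift, and add a drift that dominates the error.

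*Proof of Theorem 3(a).* Choose $z'\in(0,z)$ and $\delta>0$ with $p(z')+\delta\le\alpha$. Then choose $\eta\in(0,1)$ with
$$z'\,\frac{1+\eta}{1-\eta}+\eta+\eta^2\le z.$$
Apply Lemma 1(ii) with $b=1$ and with $\eta^2$ in place of $\eta$.

Let $l$ maximize $D'_k=\tilde D_k-\eta\sqrt{t_k}$. The curve $-D'$ has independent Gaussian increments, and its mean is smallest at $\bar k$. By (4), with probability at least $1-\alpha$ the coupling holds and $D'_l\le z'\sqrt{vt_l}$.

Since $D_{\hat k}\ge0$ and $\tilde D_l\ge0$, the coupling applies at both $\hat k$ and $l$. The inequalities $D'_l\ge D'_{\hat k}$ and $D_{\hat k}\ge D_l$ give
$$\eta\big(\sqrt{t_l}-\sqrt{t_{\hat k}}\big)\le\tilde D_l-\tilde D_{\hat k}\le\eta^2\big(\sqrt{t_l}+\sqrt{t_{\hat k}}\big)+2c_2.$$
Hence
$$\sqrt{t_l}\le\frac{1+\eta}{1-\eta}\sqrt{t_{\hat k}}+\frac{2c_2}{\eta(1-\eta)}.$$
It follows that
$$D_{\hat k}\le D'_l+(\eta+\eta^2)\sqrt{t_{\hat k}}+c_2\le z\sqrt{vt_{\hat k}}+c$$
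for a constant $c=c(z,\alpha)$. This says that $\bar k\in A(z,c)$. ∎

For part (b), we show that the accepted set reaches as far as $k^\circ$ is likely to go. The argument uses only the marginal laws of the two curves, so their negative dependence does no harm.

*Proof of Theorem 3(b).* Let $z_0=z/\sqrt{15}$, so that $(2\sqrt2+1)z_0<z$. Choose $\eta>0$ and $\delta\in(0,1/2)$ with
$$(2\sqrt2+1)z_0+4\sqrt2\,\eta\le z,\qquad4\Phi(-z_0)+5\delta\le2e^{-z_0^2/2}.$$
Put $\beta=\Phi(-z_0)+\delta$. By part (a), except with probability $2e^{-z_0^2/2}+\delta$,
$$C_{\bar k}-C_{\hat k}\le z_0\sqrt{vt_{\hat k}}+c_3,\tag{8}$$
where $c_3$ depends only on $z$.

Let $k_+$ be the largest position with $P(k^\circ\ge k_+)\ge\beta$. Then $P(k^\circ>k_+)<\beta$. Suppose that $k_+>\bar k$. With $e_k=\eta\sqrt{t_k}+c_1$, define
$$H=\max_{k\ge k_+}\frac{B(u_k)-(\mu_k-e_k)/\sqrt2}{\sqrt{t_k}}.$$
Since $D^\circ_{k^\circ}\ge0$, Lemma 1(i) gives $P(H\ge0)\ge\beta-\delta=\Phi(-z_0)$. As a maximum of normal variables of unit variance, $H$ is a 1-Lipschitz function of a standard Gaussian vector. Fact 3, applied to $-H$, gives
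$$P(H\ge-2z_0)\ge\Phi(z_0).$$

This is a statement about the law of $B$, so it also holds for the Brownian motion in Lemma 1(ii). When $H\ge-2z_0$, some $k\ge k_+$ satisfies
$$\tilde D_k\ge\big(\sqrt{v/2}-1\big)\mu_k-\sqrt{v/2}\,e_k-2z_0\sqrt{vt_k}\ge-3e_k-2z_0\sqrt{vt_k}.$$
Because $t_k\ge1$, Lemma 1(ii) applies at this $k$ with $b=8z_0+3\eta+3c_1$. So, except with probability $\beta$, there is $k\ge k_+$ with
$$C_k-C_{\bar k}\le(2z_0\sqrt v+4\eta)\sqrt{t_k}+3c_1+c_2.\tag{9}$$

Make the same construction to the left of $\bar k$. All the exceptional events, including $k^\circ>k_+$ and its mirror image, have total probability at most
$$2e^{-z_0^2/2}+\delta+4\beta\le4e^{-z^2/30}.$$
Work outside them, and put $c=3c_1+c_2+c_3$.

By (8), $\bar k\in A(z,c)$, so $\hat\Delta\ge t_{\hat k}$. We are done if $|d_{k^\circ}-d_{\hat k}|\le t_{\hat k}$. Otherwise $k^\circ\ne\bar k$, and by symmetry we may assume $\bar k<k^\circ\le k_+$. The inequality $|u_{k^\circ}-u_{\hat k}|>|u_{\hat k}|$ then means that $u_{\hat k}<u_{k^\circ}/2$.

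Take $k$ from (9), and let $r=u_k-u_{\hat k}$. Then
$$r\ge|d_{k^\circ}-d_{\hat k}|>t_{\hat k},\qquad t_k\le2r.$$
Adding (8) and (9) gives $C_k-C_{\hat k}\le z\sqrt{vr}+c$. Thus $k\in A(z,c)$, and $\hat\Delta\ge r\ge|d_{k^\circ}-d_{\hat k}|$. ∎

For $n=\infty$, the neighbourhood is computed from the empirical risks and $\sigma$, without any resampling. If $k_V$ minimizes a Vapnik bound, then with the same probability
$$\big|\,|d_{k^\circ}-d_{k_V}|-|d_{\hat k}-d_{k_V}|\,\big|\le\hat\Delta.$$
For nested least squares, this supplies the comparison of Vapnik bounds with true risks that Klęsk (2010) left open.

For large samples, Gaussian noise and fixed inputs are not needed. The next statement is proved in Appendix B.

**Corollary 3.** *Let the pairs $(x_i,y_i)$ be i.i.d., with*
$$y=\sum_{j\le d_K}b_j\phi_j(x)+\varepsilon,\qquad E(\varepsilon\mid x)=0,\qquad E(\varepsilon^2\mid x)=\sigma^2>0.$$
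*Let the $\phi_j$ be square integrable and linearly independent under the law of $x$, and let model $k$ use the first $d_k$ of them. Fix the law of $(x,\varepsilon)$, the structure and $n<\infty$. Compute (6) on equal folds, and estimate $\sigma^2$ from the residuals of the largest model. Let $k^\circ$ minimize the population risk of $\omega_k$. Then, with $c=c(z)$ from Theorem 3(b),*
$$\limsup_{I\to\infty}\ \sup_{b}\ P\big(|d_{k^\circ}-d_{\hat k}|>\hat\Delta(z,c+1)\big)\le4e^{-z^2/30}.$$

## 6. Width of the neighbourhood

In the model (7), take $d_k=k$, and call $\theta$ *ordered* if $\theta_1^2\ge\theta_2^2\ge\cdots$. Define
$$w=w(\theta)=1+\max\{t_k:\ \mu_k\le\sqrt{t_k}\}.$$
For example, if $\theta_j^2=(k_0/j)^\gamma$ with a fixed $\gamma>0$ and $K\ge2k_0$, then $w$ has order $k_0^{2/3}$.

**Theorem 4.** *Let $\theta$ be ordered.*

*(a) For $z,c>0$ and $x>\max\{1,4(6z+c)^2\}$, we have $P\big(\hat\Delta(z,c)\ge2xw\big)\le576/x$.*

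*(b) There are absolute constants $\alpha_0,w_0>0$ with the following property. Let $J$ be any data-dependent set that contains $k^\circ$ with probability at least $1-\alpha_0$ for every regression function. If $w(\theta)\ge w_0$, then*
$$P_\theta(\operatorname{diam}J\ge w/4)\ge1/2.$$

The lower bound holds at each ordered $\theta$ separately, even for a procedure designed with that $\theta$ in mind.

*Proof.* (a) The curve $\mu$ is convex, so $\mu_k\ge t_k/\sqrt w$ whenever $t_k\ge w$. On each side of $\bar k$, the variables $D_k+\mu_k$ are partial sums of independent centred terms. For $t_k\ge w$, their variance is at most $14t_k+4\mu_k\le18\sqrt w\,\mu_k$.

Group the positions with $t_k\ge xw$ according to $\mu_k\in[y,2y)$, where $y=2^ix\sqrt w$ and $i\ge0$. By Kolmogorov's inequality, $|D_k+\mu_k|$ reaches $y/2$ within one group with probability at most $144\sqrt w/y$. Summing over groups and sides, except with probability $576/x$,
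$$D_k\le-\frac{\mu_k}2\le-\frac{t_k}{2\sqrt w}\quad\text{whenever }t_k\ge xw.\tag{10}$$
The same argument applies to $D^\circ$, and it is valid for any $x\ge1$.

On the event (10), $t_{\hat k}<xw$. An accepted position with $t_k\ge xw$ would satisfy
$$\frac{t_k}{2\sqrt w}\le C_k-C_{\hat k}\le z\sqrt{28t_k}+c\le(6z+c)\sqrt{t_k},$$
contrary to the choice of $x$. Hence $\hat\Delta<2xw$.

(b) Let $W=w-1$. By convexity, there is a block of positions $a,\dots,a+W$, with $\bar k$ at one end, on which $0\le\mu_k\le\sqrt W$. So for $0\le i\le W$, the sum $\sum_{j=a+1}^{a+i}\theta_j^2$ is within $\sqrt W$ of $i$. Put
$$T_k=\sum_{a<j\le\min(k,\,a+W)}\theta_jY_j.$$
For sufficiently large absolute constants $w_0$ and $s$, each of the following events has probability at least $0.9$:
$$\max_{0\le i\le W}|T_{a+i}-i|\le\frac W{24},\qquad\max\{L_a,L_{a+W}\}-\min_kL_k<\frac{s\sqrt W}2.\tag{11}$$
The first follows from Kolmogorov's inequality. For the second, (10) applied to $D^\circ$ confines $k^\circ$ to a constant multiple of $w$ from $\bar k$. In that range, Kolmogorov's inequality bounds $|D_k^\circ+\mu_k|$ by a constant multiple of $\sqrt w$.

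Define $\theta^\pm$ by multiplying $\theta_j$ by $1\pm s/\sqrt W$ for $a<j\le a+W$. By (7), at the same data the true risks under $\theta^\pm$ are
$$L_k^\pm=L_k\mp2sT_k/\sqrt W.$$
Suppose that both events in (11) hold.

- If $k\le a+2W/3$, then $T_{a+W}-T_k\ge W/4$, so $L^+_k>L^+_{a+W}$.
- If $k\ge a+W/3$, then $T_k\ge W/4$, so $L^-_k>L^-_a$.

The minimum points $k^+$ of $L^+$ and $k^-$ of $L^-$ are therefore more than $W/3\ge w/4$ apart.

Finally, $\|\theta^\pm-\theta\|^2\le2s^2$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
$$P_\theta(k^\pm\notin J)\le\big(e^{2s^2}P_{\theta^\pm}(k^\pm\notin J)\big)^{1/2}\le0.1$$
for $\alpha_0=e^{-2s^2}/100$. With probability at least $0.6$, both events in (11) hold and $J$ contains both points. ∎

## 7. Summary

The discrepancy between the indicated and the true minimum can be bounded by comparing each position with the winner alone. For a Gaussian curve with independent increments, the exact worst-case law of the squared standardized gap, given the winner, is $\chi^2_3$. For any Gaussian curve, no union bound over the location of the winner is needed. For nested least squares, a neighbourhood of the cross-validation minimum contains the true-risk minimum of the refitted models. Its width has optimal order for every ordered regression function.

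The finite-sample statements assume Gaussian noise, and Corollary 3 removes this assumption only asymptotically, for a fixed structure. The constants in Theorems 1 and 2 are explicit. The additive constant in Theorem 3 is universal but has not been evaluated, and the number 30 has not been optimized. Two questions remain open: the sharp threshold for $k^\circ$, and whether $k^\circ$ lies with high probability in the accepted set itself.

## Appendix A. Canonical form of the two curves

Choose a basis $\phi_j$ adapted to the structure and orthonormal for the empirical inner product on the inputs. Multiply all coefficients in this basis by $\sqrt I/\sigma$. Let $\theta_j$ be the coefficients of the regression function, and $Y_{j\ell}$ those of the outputs in fold $\ell$. The $Y_{j\ell}$ are independent and normal, with mean $\theta_j$ and variance $n$.

Let $Y_j$ be their average over the folds, and put
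$$e_{j\ell}=Y_{j\ell}-Y_j,\qquad S_j=\frac{1}{n(n-1)}\sum_\ell e_{j\ell}^2.$$
By the independence of the normal sample mean and variance, $Y_j$ and $S_j$ have the joint law stated after (7).

In units of $\sigma^2/I$, including $\phi_j$ with coefficient $b$ changes

- the true risk by $b^2-2b\theta_j$,
- the empirical risk by $b^2-2bY_j$,
- the error on fold $\ell$ by $b^2-2bY_{j\ell}$.

The full fit has $b=Y_j$. This gives $L_k$ in (7), and also $C_k$ for $n=\infty$. The fit without fold $\ell$ has $b=Y_j-e_{j\ell}/(n-1)$. Coordinate $j$ therefore contributes to (6) the amount
$$-Y_j^2-\frac2n\sum_\ell\Big(Y_j-\frac{e_{j\ell}}{n-1}\Big)e_{j\ell}=2S_j-Y_j^2.$$

## Appendix B. Proof of Corollary 3

By Gram–Schmidt, we may assume that the $\phi_j$ are orthonormal under the law of $x$. Take any sequence of coefficient vectors $b=b^{(I)}$, and put $\theta=\sqrt I\,b/\sigma$. It suffices to prove the bound along subsequences on which every $\theta_j$ converges in $[-\infty,\infty]$. Let $Q_k=\sum_{j>d_k}\theta_j^2$, and let $k_0$ be the first position at which $Q_k$ stays bounded.

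Let $\zeta_\ell$ be $\sqrt I/\sigma$ times the average of $\varepsilon\phi(x)$ over fold $\ell$, and let $\Sigma_\ell$ be the empirical Gram matrix of that fold. The $\zeta_\ell$ tend in law to independent $N(0,n\,\mathrm{Id})$ vectors. In probability, $\Sigma_\ell\to\mathrm{Id}$ and $\hat\sigma\to\sigma$. None of these variables depends on $b$.

Fit model $k$ on a union of folds, and let $\zeta$ be the average of their $\zeta_\ell$. By the normal equations, the scaled error of the coefficient vector is
$$e=\big((\zeta_j)_{j\le d_k},\,(-\theta_j)_{j>d_k}\big)+o_P\big(1+\sqrt{Q_k}\big).$$
Up to terms common to all models, the scaled true risk of this fit is $\|e\|^2$. Its scaled error on fold $\ell$ is $e^{T}\Sigma_\ell e-2e^{T}\zeta_\ell$.

For $k<k_0$, it follows that $C_k-C_K$ and $L_k-L_K$ tend to infinity in probability. With probability tending to one, these positions minimize neither curve. For $k\ge k_0$, the differences converge jointly in law to those of (7), by the calculation in Appendix A.

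The limiting curves almost surely have no ties. Under a Skorokhod representation, $\hat k$ and $k^\circ$ therefore eventually equal their limiting values, and $A(z,c+1)$ eventually contains the limiting set $A(z,c)$. Theorem 3(b), applied to the substructure $k_0,\dots,K$, completes the proof. ∎
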